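# Sharp Error Bounds for Stochastic Normalizing Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic normalizing flow is trained by replacing the Brownian motion in a stochastic differential equation with finitely many terms of an orthogonal expansion. We determine the order of the resulting error for every orthonormal system. If $\varepsilon$ is the root-mean-square error of the truncated noise, then log-densities and loss gradients have $L^r$ error $O(\varepsilon)$ and bias $O(\varepsilon^2)$. Marginal densities differ by $O(\varepsilon^2)$ in total variation and by $O(\varepsilon^4)$ in Kullback–Leibler divergence. The constants depend on neither the system nor the number of terms, and no ellipticity or commutativity is assumed. Two fixed models attain the three orders for every system. For the $n$-term Karhunen–Loève approximation, the orders are $n^{-1/2}$, $n^{-1}$ and $n^{-2}$.

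## 1 Introduction

*Stochastic normalizing flows* (Hodgkinson et al., 2020) turn a stochastic differential equation (SDE) into a random ordinary differential equation by smoothing its noise, so that the model can be fitted by likelihood methods. Theorem 2 of that paper justifies the procedure: along a fixed rough path, the log-densities and loss gradients of the smoothed equations converge. It gives no rate. Since it is conditional on the noise, it also does not cover the marginal density or the expected training objective.

Rates are classical for piecewise linear noise, where the approximation is a Markov chain on the grid. For training, however, Hodgkinson et al. use a *Karhunen–Loève expansion*, each coefficient of which depends on the entire Brownian path. Such expansions also appear in filtering (Lyons et al., 2014), stochastic flow maps (McCallum et al., 2026) and deferred correction methods (Binkowski et al., 2026). Error estimates for Wong–Zakai approximations are available for certain equations with scalar noise (Ben Ammou and Lanconelli, 2019) and for moments of linear equations (Zhang et al., 2015).

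For general nonlinear equations, the best bounds we know come from *Gaussian rough paths* (Friz and Riedel, 2014; Friz et al., 2016; Gassiat and Klose, 2024). For trigonometric series, they give strong rates $n^{-1/2+\gamma}$ for any $\gamma>0$. For an arbitrary basis, Corollary 2.11 of Gassiat and Klose bounds a rough path distance by almost the square root of the error in the noise. Estimates of this kind do not detect the cancellation that makes the bias smaller than the strong error.

The quantity $\varepsilon$ used here also occurs in the bound of Huschto et al. (2019) for truncated Wiener chaos expansions. That bound concerns an orthogonal projection of the exact solution, which is a different object from the solution of the smoothed equation.

### Contributions

For every finite orthonormal system, with constants independent of the system, we prove

1. an $O(\varepsilon)$ bound in $L^r$ for log-densities, losses and their parameter gradients, with no logarithmic loss;
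2. an $O(\varepsilon^2)$ bound for their bias and for the marginal densities, and an $O(\varepsilon^4)$ bound for the Kullback–Leibler divergence; and
3. lower bounds of the same orders for the log-densities and the marginals.

These conclusions use stronger hypotheses than the qualitative theorem. The noise is Brownian, the coefficients are $C_b^\infty$ instead of $C_b^4$, and the base density and loss satisfy growth conditions.

After recalling our tools in §2, we prove the upper bounds in §3, where the main result is Theorem 1. Lower bounds and examples are in §4.

## 2 Background Review

### 2.1 Stochastic Normalizing Flows

Rescale time to $[0,1]$, let $B$ be an $m$-dimensional Brownian motion, and consider the Stratonovich equation in $\mathbb R^d$

$$
dZ_t=\mu(Z_t,t,\theta)\,dt+\sum_{j=1}^m\sigma_j(Z_t,t,\theta)\circ dB^j_t,\qquad Z_0\sim p_0, \tag{1}
$$

with $Z_0$ independent of $B$. Call a smooth function *tempered* if it and each of its derivatives grow at most polynomially.

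**Standing assumptions.** The coefficients $\mu,\sigma_j$ are bounded, with bounded derivatives of all orders in $(z,t,\theta)$. The function $\log p_0$ and the loss $L:\mathbb R^{d+1}\to\mathbb R$ are tempered, and $p_0$ decays faster than every power. For example, $p_0$ may be Gaussian.

Put $y=(z,t,\theta)$, $V_0=(\mu,1,0)$ and $V_j=(\sigma_j,0,0)$. For a driving path $X$, with $X^0_t=t$, let $\Phi$ be the flow of

$$
d\Phi_t(y)=\sum_{j=0}^mV_j(\Phi_t(y))\,dX^j_t,\qquad \Phi_0(y)=y. \tag{2}
$$

The Jacobian $J_t=\nabla\Phi_t$ has the same determinant as its $z$-block. By change of variables, the density of $Z_t$ given the driver satisfies

$$
\log p_t(Z_t\mid X)=\log p_0(Z_0)-\log\det J_t,\qquad p_t(x\mid X)=p_0(\hat Z_t)\det\hat J_t. \tag{3}
$$

Hats refer to the reversed equation, which has vector fields $-V_j$, driver $\hat X_s=X_t-X_{t-s}$ and initial point $(x,t,\theta)$.

Theorem 2 of Hodgkinson et al. (2020) gives convergence of these log-densities, and of loss gradients, under approximation of $X$. Its hypothesis should be read as convergence of the rough path lifts, which holds for the approximations used there. Hölder convergence of the paths alone does not imply it: $n^{-1}(\cos n^2t,\sin n^2t)$ tends to zero in every Hölder norm of exponent below $1/2$, while its area does not.

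### 2.2 Rough Path Estimates

We use three known results.

**I. Flows.** If $X$ is a geometric rough path of finite $5/2$-variation, (2) generates smooth diffeomorphisms, which depend continuously on $X$ together with their derivatives. The quantities $\Phi_t(y)-y$, $J_t^{-1}$ and $\nabla^k\Phi_t$ are bounded uniformly in $t,y$. The bounds depend only on $k$, the vector fields and a bound on the $5/2$-variation (Friz and Victoir, 2010, Theorem 10.14, Proposition 11.11, Theorem 11.12). The $2/5$-Hölder seminorm of a solution is bounded by a polynomial in the $C_b^2$ norm of the vector fields and the $2/5$-Hölder rough path norm of the driver (Friz and Hairer, 2014, Proposition 8.3).

**II. Dyadic approximation.** The dyadic piecewise linear interpolations of $B$ converge almost surely, as rough paths, to the Stratonovich lift. Equation (2) driven by this lift agrees with the Stratonovich SDE (Friz and Hairer, 2014, Proposition 3.6, Theorem 9.1).

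**III. Greedy partitions.** Let $X$ be a centred Gaussian process on $[0,1]$ with independent components and covariance of finite $1$-variation. Suppose that the total variation of each Cameron–Martin path is at most its Cameron–Martin norm, and that the homogeneous $5/2$-variation norm of the lift has median at most $K$. Then $[0,1]$ splits into $\mathcal N+1$ intervals on each of which this norm is at most $4K$, where $\mathbb P(\mathcal N>s)\le e^{-cs^2}$ and $c>0$ depends only on $K$. This is the estimate of Cass et al. (2013), in the form of Friz and Riedel (2013, Corollary 2).

### 2.3 Gaussian Integration by Parts

Fix $\tau\in(0,1]$ and put $H=L^2(0,\tau)$. Integrals without limits are over $[0,\tau]$. Write $|f|_H$ for the $L^2(0,\tau)$ norm of a scalar or Hilbert-valued function, $\|\cdot\|_r$ for the $L^r(\mathbb P)$ norm, and $\|f\|_{r,H}=\||f|_H\|_r$. An unspecified exponent $r$ is any number in $[2,\infty)$. Finite-rank operators on $H$ are identified with their kernels.

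Call $X$ an *admissible driver with covariance $\Sigma$* if

$$
X^j_t=\sum_k\omega_k^j\int_0^tg_k(s)\,ds\quad(1\le j\le m),\qquad \Sigma=\sum_kg_k\otimes g_k\le I,
$$

where the sums are finite and the $\omega_k^j$ are independent standard normal variables. Let $D^j_s$ denote the derivative of a functional with respect to $\dot X^j_s$, so that $\partial/\partial\omega^j_k=\int g_k(s)D^j_s\,ds$.

Suppose that $\tilde X$ is also admissible, with the same $\omega^j_k$ and with functions $\tilde g_k$. For a process $\varphi$ depending smoothly on $X$, and $j\ge1$,

$$
\int\varphi_t\,d\tilde X^j_t=\delta+\iint S(s,t)D^j_s\varphi_t\,ds\,dt,\qquad S(s,t)=\sum_kg_k(s)\tilde g_k(t). \tag{4}
$$

Here $\|S\|_{\rm op}\le1$, and $\delta=\sum_k(\omega^j_k-\partial/\partial\omega^j_k)\langle\varphi,\tilde g_k\rangle$ is a Gaussian divergence. Meyer's inequality (Nualart, 2006, Proposition 1.5.4) gives

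$$
\mathbb E\delta=0,\qquad \|\delta\|_r\le C_r\Big(\|\varphi\|_{r,H}+\sum_i\big\||D^i\varphi|_{H\otimes H}\big\|_r\Big), \tag{5}
$$

whenever the last expression is finite. The constant does not depend on the drivers, because $f\mapsto(\langle f,g_k\rangle)_k$ and $f\mapsto(\langle f,\tilde g_k\rangle)_k$ are contractions. Unless stated otherwise, we take $\tilde X=X$, so that $S=\Sigma$.

## 3 Error Bounds for Stochastic Normalizing Flows

We restore the discarded noise gradually and differentiate along this interpolation. The derivative is a trace involving the covariance of the discarded noise. The argument has four steps:

1. Bound the flow uniformly over admissible drivers (§3.2).
2. Estimate stochastic integrals on a dyadic grid, allowing logarithmic losses (§3.3).
3. Show that, in the trace, each such loss comes with an extra power of $\varepsilon$ (§3.4).
4. Carry out the interpolation and remove the grid (§3.5).

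Gaussian interpolation is a standard device, and integration by parts was used for weak errors by Clément et al. (2006). The main new ingredient is the trace estimate, Lemma 4.

### 3.1 Wong–Zakai approximations

Let $e_1,\dots,e_n$ be any orthonormal functions in $L^2(0,1)$, and let $P$ be the orthogonal projection onto their span. Define

$$
B^P_t=\sum_{k=1}^n\Big(\int_0^1e_k\,dB\Big)\int_0^te_k(s)\,ds .
$$

This is an admissible driver, independent of $B-B^P$. We measure its accuracy by

$$
\varepsilon_t^2=v^P_t+\int_0^tv^P_s\,ds,\qquad v^P_t=\frac1m\mathbb E|B_t-B^P_t|^2=\langle1_{[0,t]},(I-P)1_{[0,t]}\rangle. \tag{6}
$$

If $G$ is a quantity computed from (1), then $G^P$ denotes the same quantity computed with $B^P$ in place of $B$.

### 3.2 Uniform bounds on the flow

For an integer $k\ge1$, let

$$
Y_t=Y_t(y)=\big(\Phi_t(y)-y,\ \log\det J_t,\ J_t^{-1},\ J_t,\ \nabla^2\Phi_t,\dots,\nabla^k\Phi_t\big).
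$$

Write $[f]$ for the sum of the supremum norm and the $1/3$-Hölder seminorm on $[0,\tau]$.

**Lemma 1.** *For each $k$ and $r$, the variables $W=\sup_{t,y}|Y_t(y)|$ and $[Y(y)]$ are bounded in $L^r$, uniformly over $\tau$, $y$ and admissible drivers. The same bounds hold for the driver $B$.*

*Proof.* Extending the functions defining $X$ by zero, we may take $\tau=1$. Since $\Sigma\le I$, each component increment over $[s,t]$ has variance at most $t-s$. Since $\Sigma\otimes\Sigma\le I$, the iterated integral of two distinct components has variance at most $(t-s)^2/2$. The iterated integral of a component with itself is half its squared increment. Equivalence of moments in a fixed Wiener chaos and Kolmogorov's criterion for rough paths therefore bound all moments of the $2/5$-Hölder rough path norm, uniformly in $X$.

The condition $\Sigma\le I$ also gives the Cameron–Martin hypothesis of III. Thus III applies with a universal $K$. By I, the map $\Phi_t$ is a composition of at most $\mathcal N+1$ maps whose displacements, inverse Jacobians and derivatives up to order $k$ are bounded by a constant. The derivatives of $f\circ g$ are linear in those of $f$, so induction gives $W\le C^{\mathcal N+1}$. All moments of this bound are uniformly finite.

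The process $Y$ solves an equation driven by $X$ whose vector fields are tempered, uniformly in $y$. Cut these off outside the ball of radius $W+1$. The last statement of I then bounds $[Y]$ by a polynomial in $W$ and the rough path norm. The bounds for $B$ follow from II and Fatou's lemma. ∎

Let $\mathcal A$ be the algebra of processes $a_t=\phi(Y_t)$, with $\phi$ tempered and $k$ arbitrary. For $a\in\mathcal A$, all moments of $[a]$ are uniformly bounded, and

$$
da_t=\sum_{j=0}^ma^j_t\,dX^j_t,\qquad D^j_sa_t=1_{s<t}\sum\beta_s\alpha_t, \tag{7}
$$

where $a^j,\alpha,\beta\in\mathcal A$ and the last sum is finite. The first formula is the chain rule. For the second, start from

$$
D^j_s\Phi_t=1_{s<t}J_tJ_s^{-1}V_j(\Phi_s),
$$

differentiate in $y$, and use $D(J^{-1})=-J^{-1}(DJ)J^{-1}$ and $D\log\det J=\operatorname{tr}(J^{-1}DJ)$.

Our functionals will have the form $F=\psi(Y_\tau)$ with $\psi$ tempered. Put

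$$
F^*=\max_{1\le i\le3}|\nabla^i\psi(Y_\tau)|.
$$

By (7), $D^j_tF$ is a finite sum of terms $\xi a_t$. On each of the triangles $s<t$ and $t<s$, $D^i_sD^j_tF$ is a finite sum of terms $\xi a_sb_t$. Here $\xi=\partial\psi(Y_\tau)c_\tau$, where $\partial$ is a derivative of order one or two, and $a,b,c\in\mathcal A$ do not depend on $\psi$. Symmetry of second derivatives and one more use of (7) give

$$
D^j_sD^j_tF=\sum\xi\,a_{s\wedge t}b_{s\vee t},\qquad D^j_s\xi=\sum\xi'\beta_s, \tag{8}
$$

with $\beta\in\mathcal A$. By Hölder's inequality and Lemma 1,

$$
\|\xi\|_{3r/2}\lesssim\|F^*\|_{2r},\qquad \|\xi\|_{5/4}+\|\xi'\|_{5/4}\lesssim\|F^*\|_{4/3}. \tag{9}
$$

Implicit constants may depend on the vector fields, on $k$ and $r$, and on the growth bounds of the elements of $\mathcal A$ involved. They do not depend on $\tau$, $y$, $\psi$ or the driver. Since the estimates below hold for all $r$, we multiply them using Hölder's inequality without further comment.

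### 3.3 Estimates on a dyadic grid

Let $\Pi_N$ be the projection onto functions constant on each of the $2^N$ dyadic cells of $[0,\tau]$. Its kernel is nonnegative and integrates to one in either variable. An operator $S$ has *level $N$* if $S=\Pi_NS\Pi_N$. Put $\Lambda=N+1$.

Part (a) of the next lemma is the classical logarithmic bound for triangular truncation (Kwapień and Pełczyński, 1970).

**Lemma 2.** *Let $S$ have level $N$ and $\|S\|_{\rm op}\le1$, and let $f,g\in H$.*

*(a) We have $\big|\iint_{s<t}S(s,t)f_sg_t\,ds\,dt\big|\le\Lambda|f|_H|g|_H$.*

*(b) If $S$ is symmetric, then $\big|\iint_{s<t}S(s,t)f_sf_t\,a_sb_t\,ds\,dt\big|\le C|f|_H^2[a][b]$ for all functions $a,b$, with $C$ absolute.*

*Proof.* For any $l\ge0$, decompose $\{s<t\}$ into the diagonal triangles of level $l$ and the rectangles $E\times E'$, where $E,E'$ are sibling cells of one of the levels $1,\dots,l$. By Cauchy–Schwarz, the rectangles of one level contribute at most

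$$
\sum|1_Ef|_H|1_{E'}g|_H\le|f|_H|g|_H.
$$

For $l=N$, we have $|S|\le1/|E|$ on $E\times E$, so the diagonal triangles contribute at most the same amount. This proves (a).

For (b), suppose first that $a,b$ are constant on cells of level $l$. By symmetry, the triangle over $E$ contributes $\frac12a_Eb_E\langle1_Ef,S1_Ef\rangle$. The whole integral is therefore at most $(l+1)|f|_H^2\sup|a|\sup|b|$ in absolute value. In general, telescope along $(\Pi_la,\Pi_lb)$, using $\sup|a-\Pi_la|\le2^{-l/3}[a]$ and $\sum_l(l+1)2^{-l/3}<\infty$. ∎

**Lemma 3.** *Let $X$ be admissible with covariance of level $N$. For deterministic $f,g\in H$, processes $a,b\in\mathcal A$ and $0\le i,j\le m$, put $I_t=\int_0^tfa\,dX^i$. Then*

$$
\sup_t\|I_t\|_r\lesssim\Lambda|f|_H,\qquad \Big\|\int g\,b\,I\,dX^j\Big\|_r\lesssim\Lambda^2|f|_H|g|_H .
$$

*The same holds for Hilbert-valued $f,g$, with $gI$ read as a tensor product.*

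*Proof.* Integrals against $dX^0=dt$ are handled by Minkowski's inequality. For the other integrals, apply (4).

For the first bound, take $\varphi=1_{[0,t]}fa$. By (5) and (7), the divergence is $O(|f|_H)$ in $L^r$. By Lemma 2(a), the double integral in (4) is $O(\Lambda|f|_H)$.

For the second, take $\varphi=gbI$. We have

$$
D^l_sI_t=1_{s<t}\Big(1_{l=i}f_sa_s+\sum\beta_s(I'_t-I'_s)\Big),\qquad I'_t=\int_0^tf\alpha\,dX^i .
$$

The first bound and Minkowski's inequality give $\|\varphi\|_{r,H}\lesssim\Lambda|f|_H|g|_H$. They also show that $D^l_s\varphi_t$ is a finite sum of terms $1_{s<t}h_sh'_t$ with $\||h|_H|h'|_H\|_r\lesssim\Lambda|f|_H|g|_H$. Now (5) and Lemma 2(a) give the claim.

For Hilbert-valued functions, take coordinates and use $\|(\sum_lG_l^2)^{1/2}\|_r\le(\sum_l\|G_l\|_r^2)^{1/2}$. ∎

By (7), the integrators in Lemma 3 may be replaced by elements of $\mathcal A$.

### 3.4 The trace estimate

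Let $0\le Q\le\Pi_N$, so that $Q$ has level $N$. Let $X$ be admissible with covariance $\Sigma=\Pi_N-\nu Q$ for some $\nu\in[0,1]$. Define

$$
q_t=Q^{1/2}1_{[0,t]}\in H,\qquad v_t=\langle q_t,q_t\rangle,\qquad A(a,b)=\iint_{s<t}Q(s,t)a_sb_t\,ds\,dt .
$$

**Lemma 4.** *Suppose that $v_\tau+\int v_t\,dt\le\varepsilon^2$ and $\Lambda^2\varepsilon^{1/2}\le C_0$. Then, for $a,b\in\mathcal A$ and $\xi$ as in (8),*

$$
\|Q^{1/2}a\|_{r,H}\lesssim\varepsilon,\qquad \|A(a,b)\|_r\lesssim\varepsilon,\qquad |\mathbb E[\xi A(a,b)]|\lesssim\varepsilon^2\|F^*\|_{4/3}.
$$

*The constants may depend on $C_0$, but not on $N$, $Q$ or $\nu$.*

*Proof.* Note that $\varepsilon\lesssim1$. The path $q$ is piecewise linear, with

$$
q_0=0,\qquad Q(s,t)=\langle\dot q_s,\dot q_t\rangle,\qquad \int f\,dq=Q^{1/2}f.
$$

Since $|q_t-q_s|\le|t-s|^{1/2}$, we have $v_t\le t$ and

$$
\varepsilon^2\ge\int_{t-v_t}^t\big(\sqrt{v_t}-\sqrt{t-s}\big)^2ds=v_t^2/6 .
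$$

Consequently,

$$
\sup_tv_t\lesssim\varepsilon,\qquad|q|_H\le\varepsilon,\qquad|v|_H\lesssim\varepsilon^{3/2},\qquad|v^2|_H\lesssim\varepsilon^{5/2}. \tag{10}
$$

*Step 1: separating the variance term.* For an absolutely continuous $f$, integration by parts gives

$$
\int_0^tQ(s,t)f_s\,ds=\tfrac12\dot v_tf_t-(Rf)_t,\qquad Rf=\int\rho_s\,df_s, \tag{11}
$$

where $\rho_s\in H$ is the deterministic function

$$
\rho_s(t)=1_{s<t}\langle q_s,\dot q_t\rangle=1_{s<t}(Q1_{[0,s]})(t).
$$

A similar separation appears in the Stratonovich–Skorokhod formula of Cass and Lim (2019). As $Q\le I$, the norm of $\rho_s$ is at most $\sqrt{v_s}$. Lemma 3 therefore gives

$$
\|Ra\|_{r,H}\lesssim\Lambda\varepsilon\qquad(a\in\mathcal A). \tag{12}
$$

For $c\in\mathcal A$, put

$$
w_t=\int_0^tc\,dv=c_tv_t-\int_0^tv\,dc.
$$

By Lemma 3 and (10),

$$
\|w_t\|_r\lesssim v_t+\Lambda\varepsilon^{3/2},\qquad \|w\|_{r,H}+\|w_\tau\|_r\lesssim\Lambda\varepsilon^{3/2}. \tag{13}
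$$

*Step 2: a bound without logarithms.* Put $M^a_t=\int_0^tq\,da$. We claim that

$$
\sup_t\|M^a_t\|_r\lesssim\varepsilon. \tag{14}
$$

Expand $da$ by (7). The $dt$ term is $O(\varepsilon)$. Apply (4) to each coordinate of the remaining terms. By (5), the divergences together are $O(|q|_H)=O(\varepsilon)$. What remains is a finite sum of terms

$$
\int_0^tq_u\alpha_u\int_0^u\big(\Pi_N-\nu Q\big)(s,u)\,\beta_s\,ds\,du.
$$

The part involving $\Pi_N$ is at most $\varepsilon[\alpha][\beta]$. By (11), the part involving $Q$ is $-\nu$ times

$$
\tfrac12\int_0^tq\,dw-\int_0^tq_u\alpha_u(R\beta)_u\,du,
$$

where $w$ is defined with $c=\alpha\beta$. The second integral is $O(\Lambda\varepsilon^2)$ by (12). The first equals $q_tw_t-Q^{1/2}(1_{[0,t]}w)$, which is $O(\Lambda\varepsilon^{3/2})$ by (10) and (13). Both are $O(\varepsilon)$, proving (14).

Since $Q^{1/2}a=q_\tau a_\tau-M^a_\tau$, the first assertion of the lemma follows.

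*Step 3: two small weights.* Put $\eta^a_t=\langle q_t,M^a_t\rangle$. Then

$$
d\eta^a=(Ra)\,dt+v\,da,\qquad\|\eta^a_t\|_r\lesssim\varepsilon\sqrt{v_t}. \tag{15}
$$

For $\zeta=v$ or $\zeta=\eta^a$, and for $c\in\mathcal A$, we claim that

$$
\|\zeta_\tau\|_r+\int\|\zeta_t\|_r\,dt\lesssim\varepsilon^2,\qquad \|\zeta\|_{r,H}\lesssim\varepsilon^{3/2},\qquad \Big\|\int\zeta c\,dv\Big\|_r\lesssim\varepsilon^2. \tag{16}
$$

The first two bounds follow from the hypothesis, (10) and (15). For the third, Lemma 3 gives

$$
\int vc\,dv=\tfrac12c_\tau v_\tau^2-\tfrac12\int v^2dc=O(\Lambda\varepsilon^{5/2})\quad\text{in }L^r.
$$

For $\zeta=\eta^a$, integrate by parts against $w$ and use (15):

$$
\int\eta^ac\,dv=\eta^a_\tau w_\tau-\int w\,(Ra)\,dt-\int v^2c\,da+\int v_t\Big(\int_0^tv\,dc\Big)da_t .
$$

By (10), (12), (13) and Lemma 3, the four terms have orders $\Lambda\varepsilon^{7/2}$, $\Lambda^2\varepsilon^{5/2}$, $\Lambda\varepsilon^{5/2}$ and $\Lambda^2\varepsilon^3$. Each is $O(\varepsilon^2)$, so (16) holds.

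It follows that, for $\beta,c\in\mathcal A$ and for $\chi=1$ or $\chi=1_{s<t}$,

$$
\Big\|\iint\chi\,\Sigma(s,t)\,\beta_s\,\zeta_tc_t\,ds\,dt\Big\|_r\lesssim\varepsilon^2. \tag{17}
$$

Indeed, the first bound in (16) handles the part involving $\Pi_N$. If $\chi=1$, the integral against $Q$ is $\langle Q\beta,\zeta c\rangle=O(\varepsilon^{5/2})$, by Step 2. If $\chi=1_{s<t}$, it equals

$$
\tfrac12\int\zeta c\beta\,dv-\int\zeta c\,(R\beta)\,dt=O(\varepsilon^2+\Lambda\varepsilon^{5/2}).
$$

*Step 4: the trace.* By (11), $A(a,b)=\frac12\int ab\,dv-\int b\,(Ra)\,dt$. Substituting (15) and integrating by parts gives

$$
A(a,b)=\tfrac12a_\tau b_\tau v_\tau-b_\tau\eta^a_\tau+\tfrac12\int v\,(b\,da-a\,db)+\int\eta^a\,db. \tag{18}
$$

The boundary terms are $O(\varepsilon^2)$ in $L^r$. Lemma 3 bounds the first integral by $O(\Lambda\varepsilon^{3/2})$. Summed over the coordinates of $q$, it bounds the second by $O(\Lambda^2\varepsilon^2)$. This proves the second assertion.

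For the third, expand $da$ and $db$ in (18). The $dt$ terms are $O(\varepsilon^2)$ in $L^r$ by (16), so (9) handles them and the boundary terms. By (4) and (5), each remaining term has the form

$$
\mathbb E\Big[\xi\int\zeta c\,dX^j\Big]=\mathbb E\iint\Sigma(s,t)\,D^j_s(\xi\zeta_tc_t)\,ds\,dt .
$$

When the derivative falls on $\xi$ or $c_t$, the required bound follows from (7)–(9) and (17). As $v$ is deterministic, only the derivative of $\eta^a$ is left. From $M^a_t=q_ta_t-\int_0^ta\,dq$ and (7), we obtain

$$
D^j_s\eta^a_t=1_{s<t}\sum\beta_s\Big(\eta^\alpha_t+\alpha_s\langle q_s,q_t\rangle-\langle M^\alpha_s,q_t\rangle\Big). \tag{19}
$$

By (9), it suffices to show that each of the three terms, integrated against $\Sigma(s,t)c_t$, is $O(\varepsilon^2)$ in $L^r$.

The first is covered by (17). For the second, apply Lemma 2(b) to each coordinate of $q$ and sum. This gives the bound $C|q|_H^2[\alpha\beta][c]$.

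For the third, the part involving $\Pi_N$ is $O(\varepsilon\int\sqrt{v_t}\,dt)=O(\varepsilon^2)$ by (14). By (11), the integral against $Q$ is, up to sign,

$$
\tfrac12\int c\beta\,\eta^\alpha\,dv-\int c_t\big\langle R(\beta M^\alpha)_t,q_t\big\rangle\,dt .
$$

The first integral here is covered by (16). For the second, we have in $H\otimes H$

$$
R(\beta M^\alpha)=\int(\rho_s\otimes q_s)\,\beta_s\,d\alpha_s+\int\rho_s\otimes\Big(\int_0^sq\,d\alpha\Big)d\beta_s .
$$

By Lemma 3, its $L^r$ norm is $O(\Lambda|v|_H+\Lambda^2\varepsilon^2)=O(\varepsilon)$. Cauchy–Schwarz and $|q|_H\le\varepsilon$ complete the proof. ∎

### 3.5 Interpolation

The next statement allows covariances other than projections, so that it survives restriction and reversal of time.

**Proposition 1.** *Write a Brownian motion on $[0,\tau]$ as $B=U+U'$, where $U$ is admissible with covariance $\Sigma_0$ and $U'$ is independent of $U$. Let $\varepsilon$ be the number $\varepsilon_\tau$ in (6), computed with $\Sigma_0$ in place of $P$. For $F=\psi(Y_\tau)$ with $\psi$ tempered,*

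$$
\|F(B)-F(U)\|_r\lesssim\varepsilon\,\sup_X\|F^*\|_{2r}\qquad(r\text{ an even integer}), \tag{20}
$$

$$
|\mathbb EF(B)-\mathbb EF(U)|\lesssim\varepsilon^2\sup_X\|F^*\|_{4/3}, \tag{21}
$$

*where the suprema are over admissible drivers. If $F>0$ for every admissible driver, then also*

$$
\big|\sqrt{\mathbb EF(B)}-\sqrt{\mathbb EF(U)}\big|\lesssim\varepsilon^2\sup_X\big\|F^*/\sqrt F\big\|_4. \tag{22}
$$

*Proof.* Write $X^{[N]}$ for the piecewise linear interpolation of $X$ at level $N$.

*Step 1: changing the grid.* Let $X$ be admissible, with functions $g_k$, and put $\Delta=\Pi_{N+1}-\Pi_N$. Join $X^{[N]}$ to $X^{[N+1]}$ by the admissible drivers $X^{(\lambda)}$ with functions $(\Pi_N+\lambda\Delta)g_k$, for $0\le\lambda\le1$. If $\tilde X$ has functions $\Delta g_k$, then

$$
\partial_\lambda F(X^{(\lambda)})=\sum_{j=1}^m\int(\Delta D^jF)_t\,d\tilde X^j_t .
$$

Apply (4). As a function of $t$, $D^j_tF$ is $1/3$-Hölder, and $D^i_sD^j_tF$ is $1/3$-Hölder apart from one jump at $s$. The cell containing the jump has length at most $2^{-N}$. Applying $\Delta$ to either function thus gains a factor $O(2^{-N/3})$ in the $H$ norm. By (5) and (9), the divergence is $O(2^{-N/3}\|F^*\|_{2r})$ in $L^r$.

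The kernel $S$ in (4) has level $N+1$, and $S(s,\cdot)$ lies in the range of $\Delta$. By (8), the remaining term is therefore a sum of expressions

$$
\xi\iint S(s,t)a_{s\wedge t}b_{s\vee t}\,ds\,dt.
$$

This integral vanishes if $a,b$ are replaced by $\Pi_Na,\Pi_Nb$, because the factor multiplying $S$ is then constant on squares of level $N$. Lemma 2(a), applied on both triangles, bounds the error of this replacement by $C(N+2)2^{-N/3}[a][b]$. Hence

$$
\|\partial_\lambda F\|_r\lesssim2^{-N/4}\|F^*\|_{2r},\qquad|\partial_\lambda\mathbb EF|\lesssim2^{-N/4}\|F^*\|_{4/3}. \tag{23}
$$

Since $\Sigma_0$ has finite rank, $0<\varepsilon^2\le3/2$. Choose the least $N\ge0$ with $2^{-N/4}\le\varepsilon^2$. Apply (23) at each level $l\ge N$, first with $X=U$ and then with $X=B^{[l+1]}$. Almost surely, $F(U^{[l]})\to F(U)$ because $U^{[l]}\to U$ in total variation, and $F(B^{[l]})\to F(B)$ by II. Both limits hold in every $L^r$, by Lemma 1. Summing over $l$, we see that replacing $B,U$ by $B^{[N]},U^{[N]}$ costs no more than the right-hand sides of (20) and (21).

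*Step 2: restoring the noise.* Put $Q=\Pi_N(I-\Sigma_0)\Pi_N$, and now let

$$
X^{(\lambda)}=U^{[N]}+\sqrt\lambda\,(U')^{[N]}.
$$

This has the law of an admissible driver with covariance $\Pi_N-(1-\lambda)Q$. We have $|(I-\Pi_N)1_{[0,t]}|_H\le2^{-N/2}\le\varepsilon$, and the left side vanishes at $t=\tau$. Also, $N\le1+8\max(0,\log_2(1/\varepsilon))$. Lemma 4 therefore applies with $2\varepsilon$ in place of $\varepsilon$ and an absolute $C_0$.

By (8),

$$
\mathcal T:=\sum_j\iint Q(s,t)D^j_sD^j_tF\,ds\,dt=2\sum\xi A(a,b).
$$

For $\lambda>0$, Gaussian integration by parts in $(U')^{[N]}$ gives $\partial_\lambda\mathbb EF=\frac12\mathbb E\mathcal T$. By Lemma 4,

$$
|\partial_\lambda\mathbb EF|\lesssim\varepsilon^2\|F^*\|_{4/3}. \tag{24}
$$

Integrating in $\lambda$ proves (21).

For $\mathcal E=F(X^{(\lambda)})-F(U^{[N]})$, the same integration by parts gives

$$
\partial_\lambda\mathbb E\mathcal E^r=\frac r2\,\mathbb E\Big[\mathcal E^{r-1}\mathcal T+(r-1)\mathcal E^{r-2}\sum_j|Q^{1/2}D^jF|_H^2\Big].
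$$

By Lemma 4 and (9), both $\|\mathcal T\|_r$ and $\|Q^{1/2}D^jF\|_{r,H}$ are $O(\varepsilon\|F^*\|_{2r})$. Young's inequality yields

$$
\partial_\lambda\mathbb E\mathcal E^r\lesssim\mathbb E\mathcal E^r+\varepsilon^r\sup_X\|F^*\|_{2r}^r.
$$

Since $\mathcal E=0$ at $\lambda=0$, Gronwall's lemma proves (20).

Finally, if $F>0$, then $\|F^*\|_{4/3}\le\sqrt{\mathbb EF}\,\|F^*/\sqrt F\|_4$. Thus (23) and (24) also bound $\partial_\lambda\sqrt{\mathbb EF}$, with $\|F^*/\sqrt F\|_4$ in place of $\|F^*\|_{4/3}$. Integrating along the same interpolations proves (22). ∎

### 3.6 Main result

Write $\ell_t(x)=\log p_t(x\mid B)$ for the conditional log-density, $\mathcal L_t=L(Z_t,\ell_t(Z_t))$ for the loss, and $p_t(x)=\mathbb E\,p_t(x\mid B)$ for the marginal density of $Z_t$.

**Theorem 1.** *Under the standing assumptions, the following bounds hold for every finite-rank orthogonal projection $P$, every $t\in[0,1]$, every $\theta$ and every $r<\infty$. All constants are independent of $P$, its rank, $t$ and $\theta$.*

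1. *For $G=\ell_t(x)$ or $G=\nabla_\theta\ell_t(x)$, and some $\kappa<\infty$,*
$$
\|G-G^P\|_r\le C(1+|x|)^\kappa\varepsilon_t,\qquad|\mathbb EG-\mathbb EG^P|\le C(1+|x|)^\kappa\varepsilon_t^2 .
$$

2. *For $G=\mathcal L_t$ or $G=\nabla_\theta\mathcal L_t$,*
$$
\|G-G^P\|_r\le C\varepsilon_t,\qquad|\mathbb EG-\mathbb EG^P|\le C\varepsilon_t^2 .
$$

3. *For every $k$ and $x$,*
$$
\Big|\sqrt{p_t(x)}-\sqrt{p^P_t(x)}\Big|\le C_k(1+|x|)^{-k}\varepsilon_t^2 .
$$
*Moreover,*
$$
\|p_t-p_t^P\|_{L^1}\le C\varepsilon_t^2,\qquad D_{\rm KL}(p_t\|p^P_t)+D_{\rm KL}(p^P_t\|p_t)\le C\varepsilon_t^4,
$$
*and $\log p_t-\log p_t^P$ and its $\theta$-gradient are $O(\varepsilon_t^2)$ uniformly on bounded sets.*

4. *For every $\gamma\in(0,1)$,*
$$
\Big\|\sup_{t\le1}|\ell_t(x)-\ell^P_t(x)|\Big\|_r\le C_\gamma(1+|x|)^\kappa\sup_{t\le1}\varepsilon_t^{1-\gamma}.
$$

*Proof.* We may assume that $t>0$ and that $r$ is an even integer. Take $\tau=t$.

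*Losses.* Condition on $Z_0$ and take $y=(Z_0,0,\theta)$. By (3), $\mathcal L_t$ and the components of $\nabla_\theta\mathcal L_t$ are tempered functions of $Y_t$, with $F^*$ bounded by a polynomial in $|Z_0|$ and $|Y_t|$. Apply (20) and (21) with $U=B^P|_{[0,t]}$, and use Lemma 1. Integrating over $Z_0$, which has all moments, proves part 2.

*Conditional log-densities.* Apply Proposition 1 to the reversed equation in (3). Each component of the reversed residual noise has variance $\hat v_s\le2v^P_t+2v^P_{t-s}$ at time $s$, with $\hat v_t=v^P_t$. Hence $\varepsilon^2\le3\varepsilon_t^2$. The quantities $\ell_t(x)$ and $\nabla_\theta\ell_t(x)$ are tempered functions of $\hat Y_t$, with $F^*$ bounded by a polynomial in $|x|$ and $|\hat Y_t|$. This proves part 1.

*Marginal densities.* Take $F=p_0(\hat Z_t)\det\hat J_t>0$, regarding the determinant as a polynomial in the entries of $\hat J_t$. Since $\log p_0$ is tempered, the first three derivatives of $p_0$ are bounded by $p_0$ times a polynomial. Also,

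$$
1+|x|\le(1+|\hat Z_t|)(1+|\hat Y_t|),\qquad 1/\det\hat J_t=\det(\hat J_t^{-1}).
$$

The rapid decay of $p_0$ therefore gives, for every $k$ and a suitable $\kappa_k$,

$$
F^*/\sqrt F\le C_k(1+|x|)^{-k}(1+|\hat Y_t|)^{\kappa_k}.
$$

Now (22) gives the first bound in part 3, and Cauchy–Schwarz gives the $L^1$ bound.

By (3), Lemma 1 and Jensen's inequality, both marginal densities lie between $\exp(-C(1+|x|)^\kappa)$ and $C$. For positive numbers $a,b$, the inequality $u\coth u\le1+u$ at $u=\frac14|\log(a/b)|$ yields

$$
(a-b)\log(a/b)\le(\sqrt a-\sqrt b)^2\big(4+|\log(a/b)|\big).
$$

Substituting the two densities and integrating, with $k$ large, proves the Kullback–Leibler bound.

Lemma 1 is uniform in $y$, so it permits differentiation in $\theta$ under the expectation defining $p_t$. Apply (21) to $F$ and $\nabla_\theta F$. On bounded sets, the densities are uniformly bounded below and their $\theta$-gradients are uniformly bounded. The remaining claims of part 3 follow.

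*Uniformity in time.* For $s<t$, run the reversed equation from $(x,t,\theta)$ for time $t-s$. This gives

$$
\ell_t(x)=\ell_s(\hat Z_{t-s})+\log\det\hat J_{t-s}.
$$

By Lemma 1, both $\hat Z_{t-s}-x$ and the last term are $O((t-s)^{1/3})$ in every $L^r$. By (3), $|\nabla\ell_s(x')|$ is bounded by a polynomial in $|x'|$ and the variable $W$ for the equation reversed from time $s$. Thus

$$
\|\ell_t(x)-\ell_s(x)\|_r\lesssim(1+|x|)^\kappa(t-s)^{1/3},
$$

and likewise for $\ell^P$. Interpolating with part 1 bounds the increments of $\ell(x)-\ell^P(x)$ in $L^r$ by

$$
C(1+|x|)^\kappa(t-s)^{\gamma/3}\sup_u\varepsilon_u^{1-\gamma}.
$$

This difference vanishes at time zero, so Kolmogorov's criterion with $r>3/\gamma$ proves part 4. ∎

The variational objective used for training by Hodgkinson et al. (2020) is $\mathbb E\,\ell^P_t(x)$. Part 1 bounds the bias of this objective and of its stochastic gradient by $O(\varepsilon_t^2)$.

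## 4 Sharpness and Examples

### 4.1 Lower bounds for every projection

Lower bounds of order $n^{-1/2}$ for strong approximation go back to Clark and Cameron (1980) and, for linear observations of Brownian motion, to Dickinson (2007). The first example below uses the same mechanism, an integral of one noise against another. Here the bounds are expressed through the error $\varepsilon_1$ of the individual projection.

**Theorem 2.** *Let $d=2$ and let $p_0$ be the standard normal density. There is $c>0$ such that the following hold for every finite-rank orthogonal projection $P$.*

1. *For the model $dZ^1=dB^1$, $dZ^2=\sin Z^1\sin Z^2\circ dB^2$, the point $x=(1,0)$, and every measurable function $G$ of $B^P$,*
$$
\|\ell_1(x)-G\|_2\ge c\,\varepsilon_1 .
$$

2. *For the model $dZ^1=dB^1$, $dZ^2=\cos Z^1\,dt$, we have $\|p_1-p^P_1\|_{L^1}\ge c\,\varepsilon_1^2$, and both Kullback–Leibler divergences are at least $c\,\varepsilon_1^4$.*

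*Proof.* In the first model, the line $z_2=0$ is invariant, so

$$
\ell_1(x)=-\log2\pi-\tfrac12(1-B^1_1)^2-\int_0^1\sin(1-B^1_1+B^1_t)\,dB^2_t .
$$

Given $B^1$, the last term is a Wiener integral. Let $\mathcal G$ be generated by $B^P$ and all of $B^2$. The Wiener integral has mean zero given $B^1$, so the cross term vanishes in the expected conditional variance. The Itô isometry gives

$$
\mathbb E\operatorname{Var}(\ell_1(x)\mid\mathcal G)=\mathbb E\operatorname{Var}\big(\tfrac12(1-B^1_1)^2\mid\mathcal G\big)+\int_0^1\mathbb E\operatorname{Var}\big(\sin(1-B^1_1+B^1_t)\mid\mathcal G\big)\,dt .
$$

For a Gaussian variable $\omega$, integration by parts and Cauchy–Schwarz give $\operatorname{Var}f(\omega)\ge\operatorname{Var}(\omega)(\mathbb Ef'(\omega))^2$. Apply this conditionally, and then use Jensen's inequality. With $\hat v$ the variance of the residual noise reversed from time $1$, we obtain

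$$
\|\ell_1(x)-G\|_2^2\ge v^P_1+e^{-1}\cos^2(1)\int_0^1\hat v_s\,ds .
$$

Since $v^P_t\le2v^P_1+2\hat v_{1-t}$, the right side is at least a positive constant times $\varepsilon_1^2$.

In the second model,

$$
\mathbb E\cos Z^{1,P}_t-\mathbb E\cos Z^1_t=e^{-(1+t)/2}\big(e^{v^P_t/2}-1\big)\ge\frac{v^P_t}{2e}.
$$

Hence $f(z)=\cos z_1+z_2$ satisfies $\mathbb Ef(Z_1^P)-\mathbb Ef(Z_1)\ge\varepsilon_1^2/(2e)$.

To obtain a bounded test function, put $f_h(z)=\cos z_1+h^{-1}\sin(hz_2)$. The first three derivatives of $f_h-f$ are bounded by $h^2(1+z_2^2)$. By (21), the bias for $f_h-f$ is at most $Ch^2\varepsilon_1^2$. For a small fixed $h$, independent of $P$, the bias for $f_h$ is therefore at least $\varepsilon_1^2/(4e)$. This proves the $L^1$ bound, and Pinsker's inequality gives the rest. ∎

### 4.2 Choice of basis

The Karhunen–Loève approximation of Hodgkinson et al. (2020) uses the functions $1$ and $\sqrt2\cos(k\pi t)$, for $1\le k<n$. For this system,

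$$
v^P_t=\sum_{k\ge n}\frac{2\sin^2(k\pi t)}{k^2\pi^2},\qquad \varepsilon_1^2=\sum_{k\ge n}\frac1{k^2\pi^2}\le\frac1{\pi^2(n-\frac12)},\qquad\sup_t\varepsilon_t^2\le3\varepsilon_1^2 .
$$

Theorem 1 gives strong error $O(n^{-1/2})$, bias and total variation error $O(n^{-1})$, and Kullback–Leibler divergence $O(n^{-2})$. Part 4 and the Borel–Cantelli lemma also give a rate for the uniform convergence in their Theorem 2: for each $x$ and $\gamma>0$,

$$
\sup_{t\le1}|\ell_t(x)-\ell_t^P(x)|=O(n^{-1/2+\gamma})\quad\text{almost surely}.
$$

No other system improves these orders in general. The integral $\int_0^1v^P_t\,dt$ is the trace of $(I-P)K$, where $K$ has kernel $1-\max(s,t)$ and eigenvalues $\pi^{-2}(k-\frac12)^{-2}$, $k\ge1$. A projection of rank $n$ removes at most the sum of the $n$ largest eigenvalues, so

$$
\varepsilon_1^2\ge\sum_{k>n}\frac1{\pi^2(k-\frac12)^2}\ge\frac1{\pi^2(n+\frac12)} .
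$$

By Theorem 2, the orders $n^{-1/2}$, $n^{-1}$ and $n^{-2}$ are optimal among all orthogonal expansions with $n$ terms.

## 5 Conclusion

For smooth models, the worst-case order of the error in a stochastic normalizing flow is determined by the mean-square error of its noise. This quantity can be computed before training, and the Brownian bridge expansion minimizes it asymptotically. We have not tried to minimize the smoothness assumptions, or to track the dependence of the constants on the dimension and the time horizon.
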